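# Quantum Neural Operators under Shot Noise: A Localization Uncertainty Principle and the Sharp Dimension–Shot Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural operator returns an average of finitely many measurement outcomes, yet its expressivity is usually analyzed through exact expectation values. We determine what it can approximate with Hilbert space dimension $p$ and $S$ shots. For operators whose outputs have Hölder smoothness $s$ on a $d$-dimensional domain, we find the minimax root-mean-square error for all $p$ and $S$. We do so both for QuanONet, whose observable has a fixed spectrum, and for arbitrary expectation-value models. The bounds match up to constants, except for a logarithmic gap at one value of $(s,d)$. The norm of the observable is not restricted. The lower bound rests on a new uncertainty principle: states that resolve more labels than their dimension cannot be both well localized and readable with small variance. On the ODE benchmarks of QuanONet the optimal error is of order $p^{-2s}+(pS)^{-1/2}$. For Lipschitz fields in the plane it is $p^{-1}+p^{-1/3}S^{-4/9}$. We also determine the error up to logarithms when averaging is replaced by an arbitrary, possibly collective, readout.

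**Keywords:** Neural Operator, Quantum Neural Networks, Shot Noise, Minimax Rates, Uncertainty Principle

## 1 Introduction

A Deep Operator Network (DeepONet) with latent dimension $p$ produces outputs in a $p$-dimensional function space, and this limits its accuracy (Lanthaler et al., 2022). Wang, Xia, Zhong and Yan (n.d.), extending Wang et al. (2025), proposed QuanONet to overcome the limit. Its trunk prepares a state in $\mathbb C^p$ and its branch rotates an observable, so its outputs lie in a *quadratic frame* of up to $p^2$ functions. They prove that $p-2$ functions can be realized and give numerical evidence for more. They also observe that accuracy depends on the spectrum of the measured Hamiltonian.

The size of the frame does not decide whether there is an advantage. A measurement has only $p$ outcomes, and the rest of the frame is visible only in the statistics of repeated shots. The operational question is therefore: **what accuracy is possible with dimension $p$ and $S$ shots, when the trunk, branch and Hamiltonian are all chosen optimally?**

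The customary estimate $\|M\|/\sqrt S$ for the noise of an observable $M$ cannot answer this. The optimal models below keep the state mostly on eigenvalues close to the target value, so their variance can be polynomially smaller than $\|M\|^2$. The difficulty is to find how far such concentration is compatible with the use of off-diagonal frame functions.

Our contributions are as follows.

1) We prove a sharp law for the error in terms of $p$ and $S$, with and without a fixed spectrum (Theorem 1). It gives the shot counts at which QuanONet overtakes DeepONet and at which it attains the full quadratic gain.

2) We prove the uncertainty principle behind the law (Theorem 2). It applies to arbitrary families of mixed states.

3) We show that the best readout of any kind resolves $p\min\{p,S\}$ spatial cells, up to logarithms (Theorem 3). We also give a finite-shot spectral lower bound for every operator (Proposition 4).

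4) We show that fixed-frequency circuits attain the law (Proposition 5), and that the default Hamiltonian $\sum_iZ_i$ can be polynomially suboptimal.

**Remark.** These results concern dimension and shots at inference. They do not bound circuit depth or training cost.

## 2 Related Work

### 2.1 Approximation by Quantum Models

Yu et al. (2024) and Gonon and Jacquier (2025) give approximation rates for parameterized circuits. Wu et al. (2026) develop error bounds for operator learning with variational circuits. Cheng et al. (2016) bound the fat-shattering dimension of two-outcome measurements at margin $\epsilon$ by $O(p/\epsilon^2)$. That bound is a precursor of our constraint $N\lesssim pS$, but it relies on a norm bound and does not see the variance.

### 2.2 Expressivity under Sampling Noise

The closest work is that of Hu et al. (2023). They compute the finite-shot capacity of a *given* encoding and measurement from a generalized eigenvalue problem. Kim et al. (2026) develop a related theory for reservoirs. Kreplin and Roth (2024) reduce output variance by regularization, and Kardashin and Antipin (2026) relate it to the number of distinct eigenvalues of the observable. To our knowledge, no earlier work gives matching finite-shot error bounds optimized over all encodings and observables.

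Polterovich (2014) proves a different noise–localization relation, for quantized symplectic manifolds. Theorem 2 assumes no geometry and comes from a dimension count.

### 2.3 Borrowed Ideas

Our construction uses the level-splitting idea of multilevel Monte Carlo (Giles, 2008) and a form of Naimark dilation. Proposition 4 combines the eigenvalue method of Hu et al. (2023) with a trace inequality of the type of Gill and Massar (2000). Theorem 3 uses remote state preparation (Bennett et al., 2001) and the random access code bound of Nayak (1999). Proposition 5 adapts the Lie-algebra argument of Li and Khaneja (2006). For scalar outputs, fixed-frequency universality is known (Pérez-Salinas et al., 2024; Liu and Pira, 2026).

## 3 Preliminaries

### 3.1 Models and Finite-Shot Risk

Let $D=[0,1]^d$. Let $\mathcal U$ be a bounded Borel set of continuous functions on a compact domain, and let $\mathscr G:\mathcal U\to \mathrm C(D)$ be continuous.

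A *model* consists of Borel maps $y\mapsto\rho(y)$ and $u\mapsto M(u)$, taking values in the density matrices and the Hermitian matrices on $\mathbb C^p$. It outputs the mean of $S$ independent measurements of $M(u)$ in the state $\rho(y)$. Under an input law $\mu$, its mean-square error is

$$
\mathcal R=\int\!\!\int_D\Big[\big(\operatorname{Tr}[M(u)\rho(y)]-\mathscr G(u)(y)\big)^2+\frac1S\operatorname{Var}_{\rho(y)}M(u)\Big]dy\,d\mu(u).
\tag{1}
$$

We treat two classes together, indexed by $\kappa\in\{0,1\}$.

- **Free spectrum ($\kappa=0$).** The observable $M(u)$ is arbitrary.
- **Fixed spectrum ($\kappa=1$).** Here $M(u)=B(u)\Lambda B(u)^\dagger$, with $B(u)$ unitary and $\Lambda$ independent of $u$. With a pure trunk $\rho(y)=t(y)t(y)^\dagger$ this is QuanONet, its bias being absorbed into $\Lambda$.

The minimax error is

$$
\mathcal E_\kappa(p,S)=\sup_\mu\ \inf_{\text{models in class }\kappa}\ \mathcal R^{1/2}.
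$$

For $\kappa=1$ the infimum includes the choice of $\Lambda$. Lower bounds for $\mathcal E_0$ also cover averages of outcomes of any real-valued POVM $E$, since $\int x^2dE\succeq(\int x\,dE)^2$.

### 3.2 Regular Operators and the Classical Baseline

Fix $s>0$ and put $r=\lceil s\rceil-1$. Let $\mathcal B^s$ be the unit ball of $C^{r,s-r}(D)$. Let $\mathcal B_0^s$ consist of its smooth members supported in the interior of $D$. We call $\mathscr G$ *$s$-regular* if, for some $L\ge1$,

$$
L^{-1}\mathcal B_0^s\subset\mathscr G(\mathcal U)\subset L\mathcal B^s .
$$

Upper bounds use only the right inclusion, and lower bounds only the left. The operator may be nonlinear. Constants, including those in $\lesssim$ and $\asymp$, depend only on $s,d,L$. We write

$$
\sigma=s/d,\qquad \tau=\min\{s,1\}/d .
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $\mathscr G_\#\mu$. The mean squared $L^2$ distance from $\mathscr G(u)$ to any $p$-dimensional space is at least $\sum_{k>p}\lambda_k$ (Lanthaler et al., 2022). For an $s$-regular operator, the minimax error of DeepONet is therefore of order $p^{-\sigma}$. Random sign patterns on $2p$ bumps give the lower bound, and piecewise polynomials give the upper bound.

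## 4 Methodology

### 4.1 Theoretical Results

**Theorem 1 (Dimension–Shot Law).** *Let $\mathscr G$ be $s$-regular and $\kappa\in\{0,1\}$. Put*

$$
\alpha=\frac{\tau}{1+\kappa\tau},\qquad \theta=\frac{(2-\kappa)\tau}{1+2\kappa\tau},
$$

$$
N_\kappa=\min\Big\{p^2,\ \ pS,\ \ (p^{2\alpha}S)^{\frac1{2\sigma}},\ \ (p^{1+2\theta}S^2)^{\frac1{1+2\sigma+\theta}},\ \ (pS^{1+\kappa/2})^{\frac1{1+\kappa\sigma}}\Big\}.
\tag{2}
$$

*Then, for all integers $p,S\ge1$,*

$$
\mathcal E_\kappa(p,S)\asymp N_\kappa^{-s/d}.
$$

*The upper bound is attained by one model with a pure trunk, uniformly in $u$ and $y$. In the single case $\kappa=d=1$, $s=(1+\sqrt{17})/8$, the upper bound carries an additional factor $\log^5(2p)$.*

Thus $N_\kappa$ is the latent dimension of an equally accurate DeepONet. Its five entries reflect five constraints:

1. The frame has at most $p^2$ functions.
2. Each shot exposes about $p$ of them.
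3. A single outcome has precision no better than $p^{-\alpha}$.
4. Localization competes with resolution, as in Theorem 2 below.
5. Only part of a fixed spectrum lies near a typical output value. For $\kappa=0$ this entry repeats the second.

For example, when $s\le1$ the free-spectrum law reads

$$
N_0=p\cdot\min\{p,\ S,\ S^{2d/(d+4s)}\}.
$$

To state the uncertainty principle, let $\rho_1,\dots,\rho_N$ be states on $\mathbb C^p$. Call them *$V$-readable* if there are Hermitian matrices $M_\xi$, $\xi\in\{\pm1\}^N$, such that for uniform $\xi$,

$$
\mathbb E\,\frac1N\sum_i\big(\operatorname{Tr}[M_\xi\rho_i]-\xi_i\big)^2\le\frac1{16},
\qquad
\mathbb E\,\frac1N\sum_i\operatorname{Tr}[M_\xi^2\rho_i]\le V .
$$

Call them *$\eta$-localized* if, for some $K$, the indices split into $K$ equal groups $Q$ with subspaces $W_Q$ satisfying

$$
\sum_Q\dim W_Q\le\frac{\sqrt{NK}}8,
\qquad
\frac1N\sum_Q\sum_{i\in Q}\operatorname{Tr}[(I-P_{W_Q})\rho_i]\le\eta^2 .
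$$

Here $P_W$ is the orthogonal projector onto $W$. We call the last average the *leakage*. Every family is $1$-localized. Finally, put $T=\sum_i\rho_i$, and let $N\beta(q)$ be the sum of all but the $q$ largest eigenvalues of $T$.

**Theorem 2 (Localization Uncertainty Principle).** *There is an absolute constant $c>0$ such that every $V$-readable, $\eta$-localized family satisfies $N\le4p^2/3$ and*

$$
V\eta^2\ge c^2N/p .
$$

*More generally, for every integer $q\ge1$,*

$$
c\sqrt{N/V}\le\eta\sqrt q+\sum_{j\ge0}(j+1)\sqrt{2^jq\,\beta(2^jq)} .
\tag{3}
$$

Low noise on slowly varying outputs pushes the states of each region into a small subspace. Fine detail must then be carried by the leakage, and reading it requires a large variance.

The last three entries of (2) depend on the use of a sample mean. To isolate the limits that survive a change of readout, keep the pure trunk and the unitary branch. Allow any real-valued measurement on $S$ copies of $B(u)^\dagger t(y)$, depending on $y$ but not on $u$. Let $\mathcal E_{\rm any}$ be the resulting minimax error.

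**Theorem 3 (Arbitrary Readouts).** *For an $s$-regular operator,*

$$
\big(p\min\{p,S\}\log(p+S)\big)^{-\sigma}\lesssim\mathcal E_{\rm any}(p,S)\lesssim\Big(\frac{p\min\{p,S\}}{\log^3(2p)}\Big)^{-\sigma}.
$$

*The lower bound always holds. The upper bound holds when $\min\{p,S\}\ge C\log^2(2p)$.*

For sample means there is also a bound that needs no regularity.

**Proposition 4 (Spectral Bound for Every Operator).** *If $\int\|\mathscr G(u)\|_{L^2}^2\,d\mu<\infty$, every model satisfies*

$$
\mathcal R\ge\frac12\sum_{k>p\min\{p,S+1\}}\lambda_k .
$$

### 4.2 An Architecture That Attains the Law

The optimal trunk is a direct sum of blocks. One block has most of the weight. It records a coarse cell containing $y$ and is read by a diagonal observable with little noise.

The other blocks supply corrections at finer scales. Within a cube, $m^2$ fine cells are labeled by pairs $(k,l)$ and encoded as $(|k\rangle+|l'\rangle)/\sqrt2$ in dimension $2m$. An off-diagonal observable stores one correction for each pair.

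Suppose such a block has weight $w$, the corrections have size $\epsilon$, and the target varies by $h$ on the cube. The block then contributes variance of order $m\epsilon^2/w+wh^2$. Theorem 2 shows that the competition between these two terms cannot be avoided. A dilation with a heavy-tailed spectrum then makes the Hamiltonian independent of $u$.

### 4.3 Realization with a Fixed Frequency

Fix $\omega>0$ with $\omega\max\{1,\sup_{\mathcal U}\|u\|_\infty\}<\pi$. A *fixed-frequency circuit* alternates arbitrary data-independent unitaries with gates $e^{-i\omega zZ_1/2}$. In the trunk, $z$ is a coordinate of $y$. In the branch, it is a sensor value $u(x_k)$.

**Proposition 5.** *Let $p\ge2$ be a power of two, and let $\mathscr G$ be bounded. For every $\mu$, the risk of any QuanONet in Section 3.1 is a limit of risks of QuanONets built from fixed-frequency circuits, with the same $\Lambda$ and the same $\log_2p$ qubits.*

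## 5 Consequences for Benchmark Problems

### 5.1 Shot Thresholds

The antiderivative, homogeneous and nonlinear benchmarks of Wang et al. (n.d.) have the form $v'=F(v)+u$, $v(0)=0$, with $F(v)=0$, $v$ and $-v^3$ respectively. Take $\mathcal U=\mathcal B^{s-1}$ for $s>1$, or the unit ball of $\mathrm C[0,1]$ for $s=1$. All three are $s$-regular. Their solutions are uniformly bounded and gain one derivative, and $u=v'-F(v)$ gives the other inclusion.

Likewise, transporting Lipschitz data for a fixed time along a smooth flow of $D$ is $1$-regular. Substitution in (2) gives Table 1.

**Table 1: Optimal QuanONet error and shot thresholds, up to constants.**

| Problem | $\mathcal E_1(p,S)$ | Shots to match DeepONet | Shots for error $p^{-2s/d}$ |
|---|---|---|---|
| ODE benchmarks, $s\ge1$ | $p^{-2s}+(pS)^{-1/2}$ | $p^{2s-1}$ | $p^{4s-1}$ |
| Lipschitz transport, $d=2$ | $p^{-1}+p^{-1/3}S^{-4/9}$ | $p^{3/8}$ | $p^{3/2}$ |
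| Lipschitz transport, $d=3$ | $p^{-2/3}+p^{-1/4}S^{-5/14}$ | $p^{7/30}$ | $p^{7/6}$ |

Outside the exceptional case, the full quadratic gain is attained exactly when

$$
S\gtrsim p^{\max\{1,\ \frac12+2\sigma,\ 4\sigma-2\alpha\}} .
$$

In the plane, error $\epsilon\asymp1/p$ thus takes $\epsilon^{-3/2}$ shots, where a norm estimate would ask for at least $\epsilon^{-2}$.

### 5.2 Hamiltonian Design

Fixing the spectrum has a polynomial cost. For $s=1$ and $d=2$, Theorem 1 gives $\mathcal E_0\asymp p^{-1}+p^{-1/2}S^{-1/3}$. This is of smaller order than $\mathcal E_1$ whenever $S\ll p^{3/2}$.

Degeneracy has a further cost. Suppose $\Lambda$ has $k$ distinct eigenvalues. Consider $2k$ outputs that are constant on the central cube, with values spaced by $c/k$. At least half of these values lie at distance $\gtrsim1/k$ from the spectrum. By (1), the error under the uniform law on these outputs is $\gtrsim1/(k\sqrt S)$.

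For $\sum_iZ_i$, with any scale and bias, $k\le\log_2p+1$. On the ODE benchmarks its noise term therefore exceeds the optimum by a factor $\gtrsim\sqrt p/\log p$.

## 6 Conclusion and Outlook

**The usable frame.** With $S$ shots, an optimal QuanONet is as accurate as a DeepONet of latent dimension $N_1(p,S)$. The advantage appears after an explicit number of shots, which is polynomial in $p$ and hence exponential in the number of qubits.

**Readout design.** Nonlinear post-processing can give a polynomial improvement. On the ODE benchmarks with $S=p$, it lowers the error from $p^{-1}$ to $p^{-2s}$, up to logarithms.

We leave open the logarithm in the exceptional case and the circuit depth needed to attain the law. We also do not treat architectures that apply the branch several times within one coherent run.

## Appendix A. Nomenclature

| Symbol | Description |
|---|---|
| $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_1$ | Frobenius and trace norms |
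| $N$, $K$ | Numbers of fine and coarse cells |
| $\delta$ | Scale of the error of a single outcome |
| $P=p^{1/(1+\kappa\tau)}$ | Coarse resolution, so that $P^{-\tau}=p^{-\alpha}$ |

## Appendix B. Proofs

### B.1 Proof of Theorem 2

Put $M_k=\mathbb E[\xi_kM_\xi]$ and $A_{ki}=\operatorname{Tr}[M_k\rho_i]$. Bessel's inequality gives

$$
\|A-I\|_F^2\le N/16,\qquad \sum_k\operatorname{Tr}[M_k^2T]\le NV .
\tag{4}
$$

At most $N/4$ singular values of $A-I$ exceed $1/2$. Hence $\|Az\|\ge\|z\|/2$ on a subspace of dimension at least $3N/4$. Since $\operatorname{rank}A\le p^2$, we get $N\le4p^2/3$. Intersecting this subspace with $\ker A'$ also shows that

$$
A=A'+A'',\quad\operatorname{rank}A'\le N/4\quad\Longrightarrow\quad\|A''\|_1\ge N/4 .
\tag{5}
$$

We construct such a decomposition.

**Step 1: a bilinear estimate.** Let $a_i,b_i$ be $p\times p$ matrices. Suppose $T'=\sum_ia_ia_i^\dagger$ satisfies $T'\preceq T$ and $\operatorname{rank}T'\le q'$, and that $\sum_i\|b_i\|_F^2\le N\beta'$. We claim that, for any $\nu>0$, the matrix $Z_{ki}=\operatorname{Tr}[b_i^\dagger M_ka_i]$ is the sum of a matrix of rank at most $\nu N$ and a matrix of trace norm at most

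$$
\sqrt{NVq'\beta'/\nu}.
\tag{6}
$$

Let $\tilde a_i=T'^{-1/2}a_i$, with the inverse taken on the support. Then $\sum_i\|\tilde a_i\|_F^2\le q'$. At most $\nu N$ indices have $\|\tilde a_i\|_F^2>q'/(\nu N)$, and their columns form the low-rank part. For the other columns, write

$$
Z_{ki}=\langle b_i\tilde a_i^\dagger,\ M_kT'^{1/2}\rangle_F .
$$

This expresses the remaining matrix as a product of two matrices. Their squared Frobenius norms are at most $q'\beta'/\nu$ and, by (4), $NV$. This proves (6).

**Step 2: successive truncations.** Put $t_i=\rho_i^{1/2}$ and fix an ordered eigenbasis of $T$. For $j\ge1$, let $\Pi_j$ project onto its first $\min\{2^{j-1}q,p\}$ vectors, and put $t_i^{(j)}=\Pi_jt_i$.

For each group, let $T_Q=\sum_{i\in Q}t_i^{(1)}t_i^{(1)\dagger}$. Let $\Pi_Q$ project onto $\dim W_Q$ leading eigenvectors of $T_Q$, and put $t_i^{(0)}=\Pi_Qt_i^{(1)}$ for $i\in Q$.

Each projector commutes with the positive matrix it truncates. Therefore, for all $j\ge0$,

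$$
\sum_it_i^{(j)}t_i^{(j)\dagger}\preceq\sum_it_i^{(j+1)}t_i^{(j+1)\dagger}\preceq T,
$$

and both sums have rank at most $2^jq$.

Put $b_i^{(j)}=t_i^{(j+1)}-t_i^{(j)}$. For $j\ge1$ we have $\sum_i\|b_i^{(j)}\|_F^2\le N\beta(2^{j-1}q)$. For $j=0$, the block row $[\Pi_1P_{W_Q}t_i]_{i\in Q}$ has rank at most $\dim W_Q$. The Eckart–Young theorem thus gives

$$
\sum_i\|b_i^{(0)}\|_F^2\le\sum_Q\sum_{i\in Q}\|\Pi_1(I-P_{W_Q})t_i\|_F^2\le N\eta^2 .
$$

**Step 3: conclusion.** We have the finite telescoping sum

$$
\rho_i=t_i^{(0)}t_i^{(0)\dagger}+\sum_{j\ge0}\Big(t_i^{(j+1)}b_i^{(j)\dagger}+b_i^{(j)}t_i^{(j)\dagger}\Big).
$$

The first term contributes to $A$ a matrix of rank at most

$$
\sum_Q\min\{(\dim W_Q)^2,N/K\}\le\sqrt{N/K}\sum_Q\dim W_Q\le N/8 .
$$

Since $M_k$ is Hermitian, each other term contributes a matrix as in Step 1 or its entrywise conjugate. At level $j$, apply Step 1 with $q'=2^jq$ and $\nu_j=1/(32(j+1)^2)$. The additional ranks total at most $2N\sum_j\nu_j\le N/8$. Now (5) and (6) give (3). For $q=p$ the series vanishes, leaving $V\eta^2\ge c^2N/p$. ∎

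### B.2 Proof of Theorem 1: Lower Bound

**Lemma 6.** *For every $p\times p$ matrix $E$ there is a subspace $W$ with $\dim W\le4\|E\|_F^2$ such that $\|(I-P_W)t\|_F\le2\|t-Et\|_F$ for all matrices $t$.*

**Proof** Write $E=E_1+E_2$, where $E_1$ collects the singular values above $1/2$. Then $\operatorname{rank}E_1\le4\|E\|_F^2$ and $\|(I-E_2)^{-1}\|\le2$. Let $W$ be the range of $(I-E_2)^{-1}E_1$, and use

$$
t=(I-E_2)^{-1}E_1t+(I-E_2)^{-1}(t-Et).\qquad∎
$$

Fix $\epsilon>\mathcal E_\kappa(p,S)$ and put $\delta=\epsilon\sqrt S$.

**Step 1: test outputs.** Let $K\le N$ be powers of $2^d$, and put $h=K^{-\tau}$. Divide $[1/4,3/4]^d$ into $K$ congruent cubes. Shrink each by a factor of two about its center, obtaining cubes $Q$. Divide each $Q$ into $N/K$ cubes and shrink again, obtaining $R_1,\dots,R_N$. Their union $\Omega$ has volume $8^{-d}$.

A sum of disjoint rescaled smooth bumps of width $\ell$ and height $\ell^s$ has bounded Hölder norm. Hence, for a small constant $c_1$, the set $\mathscr G(\mathcal U)$ contains three finite families with the following values on $\Omega$:

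- **(a)** the constants $c_1k/(8p)$, for $1\le k\le8p$;
- **(b)** if $s\le1$, the functions equal to $c_1h\zeta_Q$ on each $Q$, for $\zeta\in\{\pm1\}^K$; if $s>1$, the functions $c_1y_l$, for $1\le l\le d$;
- **(c)** the functions equal to $c_1N^{-\sigma}\xi_i$ on each $R_i$, for $\xi\in\{\pm1\}^N$.

Choose preimages, and let $\mu$ spread mass $1/3$ uniformly over each family. Take a model with $\mathcal R\le\epsilon^2$. It depends on $K$ and $N$, but our conclusions will involve only $\epsilon,p,S$.

Put $t(y)=\rho(y)^{1/2}$, and let $\rho_i$ be the average of $\rho$ over $R_i$. Average over $y\in\Omega$ and over the outputs $f$ in any one family, with corresponding observables $M$. Then (1) gives

$$
\operatorname{avg}\big(\operatorname{Tr}[M\rho(y)]-f(y)\big)^2\lesssim\epsilon^2,
\qquad
\operatorname{avg}\|(M-f(y))t(y)\|_F^2\lesssim\delta^2 .
\tag{7}
$$

**Step 2: spectral windows.** Suppose $\kappa=1$. We claim that for every $w>0$ there is a projector $\Pi$ with

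$$
\operatorname{rank}\Pi\lesssim pw,\qquad\operatorname{avg}\|(I-\Pi)t(y)\|_F^2\lesssim\delta^2/w^2 .
\tag{8}
$$

For each constant $a$ in family (a), let $\Pi_a$ be the spectral projector of its observable on $(a-w,a+w)$. By (7) and Chebyshev's inequality, the second bound holds on average over $a$. Each eigenvalue of $\Lambda$ lies in at most $16pw/c_1+1$ of these intervals. The mean rank of $\Pi_a$ is therefore at most $2pw/c_1+1/8$.

By Markov's inequality, for some $a$ both quantities are at most three times their means. For $x\ge0$, a nonnegative integer bounded by $x+3/8$ is bounded by $2x$. This proves (8).

Taking $w$ to be a small multiple of $q/p$ yields $\beta(q)\lesssim(\delta p/q)^2$. Consequently,

$$
\sum_{j\ge0}(j+1)\sqrt{2^jq\,\beta(2^jq)}\lesssim\delta p/\sqrt q\qquad(\kappa=1).
\tag{9}
$$

**Step 3: localization.** Let $Q(y)$ be the cube containing $y$. We construct matrices $F_Q$ such that

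$$
\sum_QF_Q^\dagger F_Q\preceq I,\qquad\operatorname{avg}\|(I-F_{Q(y)})t(y)\|_F^2\lesssim\delta^2/h^2 .
\tag{10}
$$

If $s\le1$, let $M_\zeta$ be the observables of family (b). Put $F_Q=\mathbb E[\zeta_Q\operatorname{sign}M_\zeta]$, with $\operatorname{sign}0=1$. The first property is Bessel's inequality. The second follows from Jensen's inequality, (7), and

$$
|\operatorname{sign}\lambda-\zeta_Q|\le\frac{2|\lambda-c_1h\zeta_Q|}{c_1h}\qquad(\lambda\in\mathbb R).
$$

If $s>1$, let $c_1X_l$ be the observable for $c_1y_l$. Write the half-open unshrunk cube around $Q$ as $I_1\times\cdots\times I_d$, and put

$$
F_Q=\mathbf 1_{I_1}(X_1)\cdots\mathbf 1_{I_d}(X_d).
$$

Summing over $I_1,\dots,I_d$ in turn gives the first property. For $y\in Q$, each $y_l$ is at distance at least $h/8$ from the complement of $I_l$. Telescoping gives

$$
\|(I-F_Q)t\|_F\le\sum_l\|(I-\mathbf 1_{I_l}(X_l))t\|_F\le\frac8h\sum_l\|(X_l-y_l)t\|_F,
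$$

and (7) gives the second property.

Let $\Pi=I$ if $\kappa=0$. If $\kappa=1$, take $\Pi$ from (8) with $w=h$. The matrices $E_Q=F_Q\Pi$ satisfy $\sum_Q\|E_Q\|_F^2\le\operatorname{rank}\Pi$ and

$$
\|t-E_Qt\|_F\le\|(I-F_Q)t\|_F+\|(I-\Pi)t\|_F .
$$

Lemma 6 therefore supplies subspaces with

$$
\sum_Q\dim W_Q\le C_1pK^{-\kappa\tau},\qquad\text{leakage}\lesssim\delta^2K^{2\tau},
\tag{11}
$$

where we may take $C_1\ge1$.

**Step 4: precision of one outcome.** Take $N=K$ to be the least power of $2^d$ with $K\ge2C_1pK^{-\kappa\tau}$. Then $K\asymp P$. At least half of the $W_Q$ are zero, so the leakage is at least $1/2$. Hence

$$
\delta\gtrsim P^{-\tau}=p^{-\alpha}.
\tag{12}
$$

**Step 5: readability.** From now on, let $N$ be the largest power of $2^d$ with $N^{-\sigma}\ge C_2\epsilon$, where $C_2$ is a large constant. If there is none, then $\epsilon\gtrsim1$ and we are done. Otherwise $\epsilon\asymp N^{-\sigma}$.

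Divide the observables of family (c) by $c_1N^{-\sigma}$. By (7) and Jensen's inequality, the $\rho_i$ are $V$-readable with $V\lesssim S$, for any choice of $K\le N$. Theorem 2 with $\eta=1$ gives

$$
N\lesssim p^2,\qquad N\lesssim pS .
\tag{13}
$$

If $\kappa=1$, use (3) and (9) with $\eta=1$ and $q=\lceil p\delta\rceil$. By (12), $q\asymp p\delta$. For both values of $\kappa$ we obtain

$$
N\lesssim pS\delta^\kappa .
\tag{14}
$$

**Step 6: the uncertainty term.** Let $K$ be the least power of $2^d$ with $C_1pK^{-\kappa\tau}\le\sqrt{NK}/8$. By (13),

$$
K\asymp(p^2/N)^{1/(1+2\kappa\tau)},\qquad h^{2-\kappa}\asymp(N/p^2)^\theta,\qquad ph^\kappa\gtrsim1 .
$$

If $K\le N$, then (11) makes the states $\eta$-localized with $\eta\lesssim\delta/h$. Apply (3) with $q=\lceil ph^\kappa\rceil$. The series vanishes if $\kappa=0$ and is bounded by (9) if $\kappa=1$. This gives

$$
N\lesssim pS\delta^2h^{\kappa-2}.
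\tag{15}
$$

If $K>N$, then $N\lesssim P\lesssim K$. In this case (12) gives $p\delta^2h^{\kappa-2}\gtrsim pP^{-\kappa\tau}=P$, so (15) holds again.

Finally, substitute $\delta^2\asymp SN^{-2\sigma}$ in (12)–(15). The resulting inequalities bound $N$ by a constant times each entry of (2). Hence $\epsilon\gtrsim N_\kappa^{-\sigma}$. ∎

### B.3 Proof of Theorem 1: Upper Bound

For a number of cells $n$ and a dimension budget $q\ge1$, define

$$
x=\frac{n^{1-2\sigma}}q,\qquad v(n,q)=x+x^{2/(2+\kappa)}+\sqrt{x\,(n/q^2)^\theta}.
$$

Put $N=N_\kappa$ and $\delta^2=SN^{-2\sigma}$. The five entries of (2) give

$$
N\le p^2,\qquad P^{-2\tau}\le\delta^2,\qquad v(N,p)\le3\delta^2 .
\tag{16}
$$

We build a model of dimension $O(p)$ with bias $O(N^{-\sigma})$ and single-shot variance $O(\delta^2)$.

**Lemma 7 (Parameters of one level).** *Let $n$ be a power of $4^d$ with $q^{1/(1+\kappa\tau)}\le n\le q^2$. There are $h,w\in(0,1]$ and a factorization $n=Km^2$, with $K$ a power of $4^d$ and $m$ an integer, such that*

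$$
K\le q^{\frac1{1+\kappa\tau}},\qquad K^{-\tau}\lesssim h,\qquad Kmh^{-\kappa}\le q,\qquad\frac{mn^{-2\sigma}}w+wh^2\lesssim v(n,q).
$$

**Proof** Put $h_*=(n/q^2)^{\tau/(1+2\kappa\tau)}\le1$ and

$$
h=\min\{1,\max\{h_*,x^{1/(2+\kappa)}\}\},\qquad w=\min\{1,\sqrt{x/h^{2+\kappa}}\},\qquad K_*=q^2h^{2\kappa}/n .
$$

Since $h\ge h_*$, we have $K_*\ge h^{-1/\tau}\ge1$.

Next, $K_*\le\bar P:=q^{1/(1+\kappa\tau)}$. This is immediate for $\kappa=0$. For $\kappa=1$, write $n=z\bar P$ with $z\ge1$. From $\sigma\ge\tau$ and $\tau\le1$ we get $h\le z^{1/3}\bar P^{-\tau}$, and so $K_*\le z^{-1/3}\bar P$.

Let $K$ be the largest power of $4^d$ not exceeding $K_*$, and put $m=\sqrt{n/K}$. The first three claims follow, and $m\asymp n/(qh^\kappa)$.

The expression in the last claim is thus of order $xh^{-\kappa}/w+wh^2$. If $x\ge1$, this is at most $2x$. Otherwise it equals $2\sqrt{xh^{2-\kappa}}$, which is twice one of the other two terms of $v$. ∎

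**Lemma 8 (A fixed spectrum).** *Given $m\ge1$ and $b>0$, there is a Hermitian matrix $\Gamma$ of size at most $11m$ with the following property. Every Hermitian $m\times m$ matrix $A$ with $\operatorname{Tr}A^2\le mb^2$ admits an isometry $Y$ such that*

$$
Y^\dagger\Gamma Y=A,\qquad Y^\dagger\Gamma^2Y\preceq4A^2+b^2I .
$$

**Proof** For $i\ge0$, give $\Gamma$ the eigenvalues $\pm2^ib$, each with multiplicity $\lfloor4^{1-i}m\rfloor$. Assign each eigenvalue $\lambda$ of $A$ to the least $i$ with $|\lambda|\le2^ib$. The trace bound shows that at most $4^{1-i}m$ eigenvalues are assigned to $i$. Each can therefore receive its own pair $e_\pm$ of eigenvectors of $\Gamma$, with eigenvalues $\pm2^ib$. Let $Y$ send its eigenvector to

$$
\sqrt{\tfrac12\big(1+\tfrac{\lambda}{2^ib}\big)}\,e_++\sqrt{\tfrac12\big(1-\tfrac{\lambda}{2^ib}\big)}\,e_- .
$$

Both compressions are diagonal in the eigenbasis of $A$. Their entries are $\lambda$ and $4^ib^2\le\max\{b^2,4\lambda^2\}$. ∎

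**Step 1: levels.** Partition $D$ into nested grids of $n_j=4^{jd}$ cubes. Let $j_0$ be the least index with $n_{j_0}\ge P$. Put $c_2=\min_{k\ge0}4^k/(1+k)^4$. Let $J$ be the largest index above $j_0$ with $n_J\le c_2N$, or $J=j_0$ if there is none. In both cases $n_J\gtrsim N$.

For $j_0<j\le J$, put

$$
\ell_j=(1+\min\{j-j_0,J-j\})^2,\qquad q_j=p/\ell_j .
$$

Then $\sum_j1/\ell_j<4$, and the choice of $c_2$ gives $n_j\le q_j^2$. Apply Lemma 7 to $(n_j,q_j)$, obtaining $K_j,m_j,h_j$ and a weight $w$. Set $w_j=w/(8\ell_j)$ and $w_*=1-\sum_jw_j\ge1/2$. Since $\theta\le2$,

$$
v_j:=\frac{m_jn_j^{-2\sigma}}{w_j}+w_jh_j^2\lesssim\ell_j^4\,v(n_j,p).
\tag{17}
$$

For $f\in L\mathcal B^s$, let $f_j$ be its piecewise Taylor polynomial of degree $r$ on grid $j$. Then $\|f-f_j\|_\infty\lesssim n_j^{-\sigma}$.

On each cube $R$, use the tensor Bernstein basis $b_{R,a}$, $a\in\{0,\dots,r\}^d$. These functions are nonnegative and sum to one. The coefficients of a polynomial are bounded by a constant times its supremum on $R$. Define the unit vector

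$$
\phi_R(y)=\sum_a\sqrt{b_{R,a}(y)}\,|a\rangle .
$$

**Step 2: correction blocks.** Fix $j_0<j\le J$, and divide $D$ into $K_j$ congruent cubes $Q$. Label the level-$j$ cells inside $Q$ as $R=(Q,k,l)$, with $1\le k,l\le m_j$. Let $|k\rangle,|l'\rangle$ together form an orthonormal basis of $\mathbb C^{2m_j}$. For $y\in R$, set

$$
t_j(y)=|Q\rangle\otimes\frac{|k\rangle+|l'\rangle}{\sqrt2}\otimes\phi_R(y).
$$

Let $\gamma_{R,a}=O(n_j^{-\sigma})$ be the Bernstein coefficients of $f_j-f_{j-1}$. Let $c_Q$ be a multiple of $h_j$ nearest to the value of $f$ at the center of $Q$. Define $M_j=\bigoplus_Q(c_QI+A_Q)$, where

$$
A_Q=\frac1{w_j}\sum_{k,l,a}\gamma_{(Q,k,l),a}\big(|k\rangle\langle l'|+|l'\rangle\langle k|\big)\otimes|a\rangle\langle a| .
$$

Write $\bar f_j(y)=c_Q$ on $Q$, so that $|\bar f_j-f|\lesssim h_j$. Direct calculation gives

$$
\langle t_j,M_jt_j\rangle=\bar f_j+\frac{f_j-f_{j-1}}{w_j},\qquad
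\|A_Qt_j\|^2+\frac{\operatorname{Tr}A_Q^2}{m_j}\lesssim\frac{m_jn_j^{-2\sigma}}{w_j^2}.
\tag{18}
$$

**Step 3: the coarse block.** For $y$ in a level-$j_0$ cell $R$, put $t_*(y)=|R\rangle\otimes\phi_R(y)$. The Bernstein coefficients $\gamma^*_{R,a}$ of $f_{j_0}$ lie within $O(P^{-\tau})$ of $f(y)$. Since $K_j\le P\le n_{j_0}$, each $\bar f_j$ is constant on $R$. Let $M_*$ be diagonal with entries

$$
\frac1{w_*}\Big(\gamma^*_{R,a}-\sum_jw_j\bar f_j|_R\Big).
$$

These entries are bounded. By Cauchy–Schwarz, their squared distance from $f(y)$ is $O(P^{-2\tau}+\sum_jw_jh_j^2)$ for $y\in R$.

Now set

$$
t=\sqrt{w_*}\,t_*\oplus\bigoplus_j\sqrt{w_j}\,t_j,\qquad M=M_*\oplus\bigoplus_jM_j .
$$

The unit vector $t(y)$ does not depend on $f$. By (18),

$$
\langle t,Mt\rangle=f_J,\qquad\|(M-f(y))t(y)\|^2\lesssim P^{-2\tau}+\sum_jv_j .
\tag{19}
$$

If $\kappa=0$, the dimension is $O(P+\sum_jK_jm_j)=O(p)$.

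**Step 4: fixing the spectrum.** Suppose $\kappa=1$. Every summand of $M$ has the form $cI+A$, where $c$ lies in a fixed grid of $O(1/h)$ values and Lemma 8 applies to $A$. At level $j$, take $h=h_j$ and $b^2\asymp m_jn_j^{-2\sigma}/w_j^2$, as (18) permits. For the one-dimensional summands of $M_*$, take $h=b=P^{-\tau}$.

Replace each summand by $\bigoplus_{c'}(c'I+\Gamma)$, with $c'$ running over its grid. The direct sum of these matrices is $\Lambda$. It does not depend on $f$, and its dimension is

$$
O\Big(P^{1+\tau}+\sum_jK_jm_j/h_j\Big)=O(p).
$$

Map each original summand into its copy $c'=c$ by the isometry of Lemma 8. This preserves the expectation in (19), and it preserves the second bound up to a constant. Identify the original space with a fixed subspace of the new one, and extend the total isometry to a unitary $B^\dagger$.

**Step 5: summing the variances.** Write $z=n/P$ and $\Delta=P^{-2(\sigma-\tau)}\le1$. Then

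$$
v(n,p)=P^{-2\tau}\big[P^{-\kappa\tau}\Delta z^{e_1}+\Delta^{2/(2+\kappa)}z^{e_2}+\Delta^{1/2}z^{e_3}\big],
$$

where $e_1=1-2\sigma$, $e_2=2e_1/(2+\kappa)$ and $e_3=(e_1+\theta)/2$. Sum each term over $j$ with the weights $\ell_j^4$ from (17).

A term with positive exponent sums geometrically to $O(v(N,p))$. A term with negative exponent sums to $O(P^{-2\tau})$. A term with zero exponent sums to $O((J-j_0)^9\Delta^{1/2}P^{-2\tau})$, and there are three cases.

- If $\sigma>\tau$, then $\Delta^{1/2}$ absorbs $(J-j_0)^9=O(\log^9(2p))$.
- If $\sigma=\tau$ and $e_1=e_2=0$, then $e_3>0$ and $(J-j_0)^9\lesssim(N/P)^{e_3}$. The sum is $O(v(N,p))$.
- If $\sigma=\tau$ and $e_3=0$, then $\kappa=1$ and $4\tau^2=\tau+1$. This is the exceptional case.

By (16), the variance is $O(\delta^2)$, with an additional factor $\log^9(2p)$ in the exceptional case. The bias is $\|f-f_J\|_\infty\lesssim N^{-\sigma}$. This gives the claimed mean-square error at every $y$.

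For measurability, take $f$ to be the first member of a fixed finite $N^{-\sigma}$-net of $L\mathcal B^s$ within that uniform distance of $\mathscr G(u)$. Finally, run the construction with $\lfloor p/C\rfloor$ in place of $p$ and pad the space. This changes $N_\kappa$ by a bounded factor. For $p<C$, the choice $M=0$ suffices. ∎

### B.4 Proof of Theorem 3

**Lower bound.** We use the average-case form of Nayak's bound. Suppose uniform $\xi\in\{\pm1\}^N$ is encoded in dimension $\mathsf D$, and $\xi_i$ can be recovered with probability at least $0.8$, averaged over $\xi$ and $i$. Then $\log\mathsf D\gtrsim N$. Indeed, $\log\mathsf D$ bounds the sum of the mutual informations of the state with the independent bits, and Fano's inequality bounds that sum from below.

Let $\epsilon>\mathcal E_{\rm any}$. We may assume $\epsilon$ is small. Use family (c) of Appendix B.2, with $N^{-\sigma}$ comparable to a large multiple of $\epsilon$. By Chebyshev's inequality, the sign of the output at a random $y\in R_i$ equals $\xi_i$ with average probability at least $0.9$.

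Encode $\xi$ in $k=20pS$ copies of $(B(u_\xi)^\dagger\otimes I)\Phi$, where $\Phi=p^{-1/2}\sum_a|a,a\rangle$. Given $y$, test the second register of each copy against $\overline{t(y)}$. Each test succeeds with probability $1/p$ and then leaves $B(u_\xi)^\dagger t(y)$ in the first register. Fewer than $S$ tests succeed with probability at most $20S/(19S)^2<0.1$.

Applying the readout to $S$ successful copies recovers $\xi_i$ with average probability at least $0.8$. The encoding lies in the symmetric subspace of $(\mathbb C^{p^2})^{\otimes k}$. Hence

$$
N\lesssim\log\binom{p^2+k-1}{k}\lesssim p\min\{p,S\}\log(p+S).
$$

**Upper bound.** Put $\ell=\log(2p)$ and use a grid of $n=Km^2\le p^2$ cells. Round the Bernstein coefficients of the Taylor approximant to accuracy $p^{-2\sigma}$. This takes $b\asymp\ell$ signs per cell.

For each of the $b$ positions, use a block as in Step 2 of Appendix B.3. Take the off-diagonal entries to be the stored signs, set $c_Q=0$, and omit the Bernstein factor. Give each block weight $1/b$. Lemma 8 fixes the spectrum in total dimension $O(bKm)$.

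Measure $\Lambda$ together with the block index. For a given position, consider $b$ times the outcome if its block occurs, and zero otherwise. This variable has the stored sign as its mean and has second moment $O(bm)$. If $S\ge Cbm\ell$, medians of means recover all $b$ signs except with probability $p^{-4\sigma}$.

Evaluate the recovered polynomial at $y$ and clip to $[-L,L]$. The error is $O(n^{-\sigma})$. Choose $m\asymp\min\{p,S\}/\ell^2$ and $K\asymp p/(\ell m)$, with small enough constants. ∎

### B.5 Proof of Proposition 4

Let $T=\int\rho(y)\,dy$. Compressing $M(u)$ to the support of $T$ preserves expectations and does not increase variances. We may therefore assume $T$ is invertible.

Give the Hermitian matrices the Hilbert norm $\operatorname{Tr}[M^2T]^{1/2}$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the nonzero singular values of the map $M\mapsto\operatorname{Tr}[M\rho(\cdot)]\in L^2(D)$, with output singular functions $\varphi_j$. There are at most $p^2$ of them, and each is at most one. By Cauchy–Schwarz and $\rho^2\preceq\rho$,

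$$
\sum_j\varsigma_j^2\le\int\operatorname{Tr}[T^{-1}\rho(y)^2]\,dy\le p .
$$

Thus $(1-\varsigma_j^2)/S\ge\varsigma_j^2$ for $j>p(S+1)$. Let $m_j$ be the $j$-th singular coordinate of $M(u)$, and put $f_j=\langle\mathscr G(u),\varphi_j\rangle$. Such an index contributes to (1) the amount

$$
(\varsigma_jm_j-f_j)^2+\frac{1-\varsigma_j^2}Sm_j^2\ge\frac{f_j^2}2 .
$$

The part of $\mathscr G(u)$ orthogonal to all $\varphi_j$ contributes in full. So $\mathcal R$ is at least half the mean squared distance from $\mathscr G(u)$ to a space of dimension at most $p\min\{p,S+1\}$. The bound in Section 3.2 finishes the proof. ∎

### B.6 Proof of Proposition 5

Let the data $z$ range over a compact cube on which $\omega|z_k|<\pi$. Let $\mathfrak G$ be the uniform closure of the $\mathrm{SU}(p)$-valued circuit maps. It is a group, because conjugation by $X_1$ inverts an encoding gate.

Let $\mathfrak g$ consist of the continuous traceless Hermitian functions $H$ with $e^{i\lambda H}\in\mathfrak G$ for all real $\lambda$. By the Trotter product and commutator formulas, $\mathfrak g$ is a closed real vector space, stable under $i[\cdot,\cdot]$. It is also stable under conjugation by $\mathfrak G$.

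Put $\mathcal F=\{g:gX_1\in\mathfrak g\}$. If $g\in\mathcal F$, conjugation by constant gates shows that $g$ times any nontrivial Pauli string lies in $\mathfrak g$. The identity $i[gX_1,g'Y_1]=-2gg'Z_1$ then makes $\mathcal F$ a closed unital algebra.

Conjugating $X_1$ by an encoding gate and by its inverse gives $\cos(\omega z_k)X_1\pm\sin(\omega z_k)Y_1$. So $\mathcal F$ contains these sines and cosines, and it separates points. By the Stone–Weierstrass theorem, $e^{iH}\in\mathfrak G$ for every continuous traceless Hermitian $H$.

Up to a phase, a Borel branch unitary equals $e^{iH(u)}$ with $H$ bounded, Borel and traceless. Countably many point evaluations generate the Borel sets of the input space. Hence $H$ is a $\mu$-almost everywhere limit of continuous functions of finitely many sensor values. The same argument applies to a Borel unitary preparing $t(y)$. Since $\Lambda$ is fixed and $\mathscr G$ is bounded, dominated convergence in (1) completes the proof. ∎

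## References

C. H. Bennett, D. P. DiVincenzo, P. W. Shor, J. A. Smolin, B. M. Terhal, and W. K. Wootters. Remote state preparation. *Physical Review Letters*, 87:077902, 2001.

H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Information and Computation*, 16, 2016. arXiv:1501.00559.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

R. D. Gill and S. Massar. State estimation for large ensembles. *Physical Review A*, 61:042312, 2000.

L. Gonon and A. Jacquier. Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs. *IEEE Transactions on Neural Networks and Learning Systems*, 2025.

F. Hu, G. Angelatos, S. A. Khan, et al. Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks. *Physical Review X*, 13:041020, 2023.

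A. Kardashin and K. Antipin. On measurement-dependent variance in quantum neural networks. arXiv:2601.08029, 2026.

M. J. Kim, J. Bang, and T. Kim. The power of quantum reservoir computing. arXiv:2611.38598, 2026.

D. A. Kreplin and M. Roth. Reduction of finite sampling noise in quantum neural networks. *Quantum*, 8:1385, 2024.

S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Transactions of Mathematics and Its Applications*, 6(1):tnac001, 2022.

J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. *Physical Review A*, 73:030302, 2006.

A. Y. Liu and L. Pira. The cost of removing tunability in quantum data re-uploading. arXiv:2606.25598, 2026.

A. Nayak. Optimal lower bounds for quantum automata and random access codes. In *Foundations of Computer Science*, 1999.

A. Pérez-Salinas, M. Yaghubi Rad, A. Barthe, and V. Dunjko. Universal approximation of continuous functions with minimal quantum circuits. arXiv:2411.19152, 2024.

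L. Polterovich. Symplectic geometry of quantum noise. *Communications in Mathematical Physics*, 327, 2014. arXiv:1206.3707.

R. Wang, Z. Xia, G. Yan, and J. Yan. QuanONet: Quantum neural operator with application to differential equation. In *International Conference on Machine Learning*, 2025.

R. Wang, Z. Xia, X. Zhong, and J. Yan. Quantum neural operators: Implicit quadratic frame and expressivity advantages with adaptive frequency strategy. Manuscript, n.d.

J. Wu, M. Barati, and P. Givi. Operator learning with variational quantum circuits. arXiv:2609.14131, 2026.

Z. Yu, Q. Chen, Y. Jiao, Y. Li, X. Lu, X. Wang, and J. Z. Yang. Non-asymptotic approximation error bounds of parameterized quantum circuits. In *Neural Information Processing Systems*, 2024.
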